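# Odd Möbius Ladders and the Max-Flow Min-Cut Theorem for Directed Two-Commodity Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Given a directed network with two source-sink pairs, we determine when the maximum total flow equals the minimum capacity of a disconnecting set for every choice of arc capacities. This happens exactly when the network contains no tight odd Möbius ladder. Such a ladder is an odd cycle of source-sink paths, consecutive paths sharing a marked arc, whose union contains no source-sink path with fewer than two marked arcs. In its absence, integer capacities always admit an integer maximum flow, which can be found in polynomial time. For any number of commodities, we prove a corresponding characterization when equality is also required after arcs are closed to individual commodities.

**Keywords**—Multicommodity flows, Multicuts, Max-flow min-cut theorem, Möbius ladders, Ideal clutters, Balanced matrices

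## 1. INTRODUCTION

Let $G=(V,A)$ be a directed network with capacities $c_a\ge 0$ and $q$ distinct source-sink pairs $(s_i,t_i)$, where $s_i\ne t_i$. A multicommodity disconnecting set (MDS), or directed multicut, is a set of arcs meeting every $(s_i,t_i)$-path for every $i$. Its capacity bounds the total flow of the $q$ commodities. We ask which networks attain this bound for all capacities.

For $q=1$ every network does, by Ford and Fulkerson (1956). The same is true of undirected networks with $q=2$, by Hu (1963), and Seymour (1977) characterized those in which the flow can always be taken integer. Directed networks with $q=2$ are much harder. Finding a minimum MDS is *NP*-hard (Garg et al. (1994)), as is finding a maximum integer flow (Even et al. (1976)). Fractional two-commodity flow is equivalent to general linear programming (Itai (1978)).

Aneja and Ke (2007) studied the MDS polytope. They generalized the standard three-commodity counterexample to the max-flow min-cut theorem to configurations that they called Möbius ladders. They also observed that the linear relaxation had an integer solution in most of their test problems. This raises the question of whether such ladders are the only reason for the relaxation to fail.

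Earlier characterizations for directed networks concern other properties. Truemper and Soun (1979) treated unimodularity of the constraint matrix. Poremba and Shepherd (2023) and Debgupta et al. (2026) studied when cut conditions suffice to route prescribed demands. The latter showed that the fractional and integral gaps of the cut condition agree for every two-commodity topology. Here no demands are prescribed, and total flow is compared with arbitrary disconnecting sets.

In this paper we show that, for two commodities, a suitably defined odd Möbius ladder is the only obstruction. We also show that excluding it guarantees integer flows. A second theorem covers any number of commodities when arcs may be closed to individual commodities. It contains both the Ford–Fulkerson theorem and the covering theorem for balanced matrices of Berge (1972) and Fulkerson et al. (1974). Our main tool is the theorem of Lehman (1990), applied to a minimal counterexample, a strategy used by Guenin (2001) for weakly bipartite graphs.

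## 2. THE PATH FORMULATION AND ODD LADDERS

Let $\Omega$ be the set of all simple $(s_i,t_i)$-paths, $i=1,\dots,q$, each labeled with its commodity. The relaxation of the MDS problem is:

Minimize $\sum_{a\in A}c_ax_a$

subject to:

$$\sum_{a\in P}x_a\ge 1\ \text{ for all }P\in\Omega,\qquad x\ge0. \tag{1}$$

Its dual is the maximum flow problem. Let $X$ be the feasible region of Eq. (1). Maximum flow equals minimum MDS capacity for all $c\ge0$ if and only if $X$ is *integral*, that is, all its extreme points are incidence vectors of MDSs.

We begin with an example. Consider the two-commodity network formed by the paths

$$P_1=(s_1,u,s_2,v,t_1),\quad P_2=(s_2,v,w,t_2),\quad P_3=(s_1,u,w,t_2,t_1).$$

Give capacity 1 to the arcs $(s_1,u)$, $(s_2,v)$, $(w,t_2)$, and capacity 3 to the rest. Each $P_j$ contains two of the unit arcs, and the only other path in $\Omega$ contains all three. The maximum flow is $3/2$, while a minimum MDS has capacity 2.

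**Definition 1.** Let $k\ge3$ be odd. An *odd Möbius ladder* consists of paths $P_1,\dots,P_k\in\Omega$ and distinct arcs $e_1,\dots,e_k$, called *rungs*, such that the rungs on $P_j$ are exactly $e_j$ and $e_{j+1}$, with $e_{k+1}=e_1$. The ladder is *tight* if every path of $\Omega$ contained in $P_1\cup\dots\cup P_k$ has at least two rungs.

This modifies the case $r=2$ of the definition in Aneja and Ke (2007). The paths may overlap freely outside the rungs, and tightness is new. Tightness cannot be omitted, since even a single-commodity network made of three pairs of parallel arcs in series contains an odd ladder.

**Theorem 1.** *For a directed network with two commodities, the following are equivalent.*

*(a) For all capacities $c\ge0$, the maximum flow equals the minimum capacity of an MDS.*

*(b) For all integer $c\ge 0$, some integer flow has value equal to the capacity of an MDS.*

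*(c) The network contains no tight odd Möbius ladder.*

For the second theorem, commodity $i$ may use only the arcs in a given set $A_i\subseteq A$. The set $\Omega$, flows and MDSs are defined accordingly. A *restriction* replaces each $A_i$ by a subset. Call a ladder *separately tight* if, for each $i$, every $(s_i,t_i)$-path in the union of the ladder's paths of commodity $i$ has at least two rungs.

**Theorem 2.** *For any $q$ and any $A_1,\dots,A_q$, the following are equivalent.*

*(a) In every restriction and for all $c\ge0$, the maximum flow equals the minimum capacity of an MDS.*

*(b) In every restriction and for all integer $c\ge0$, some integer flow has value equal to the capacity of an MDS.*

*(c) There is no separately tight odd Möbius ladder.*

When $q=1$, each rung of a tight ladder is first on both of its paths or second on both, which is impossible for odd $k$. This gives the Ford–Fulkerson theorem. Any 0/1 matrix can be represented with one single-path commodity per row, and condition (c) then says that the matrix is balanced.

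**Lemma 1.** *In both theorems, (b) implies (a), and (a) implies (c).*

**Proof.** The first implication follows by scaling and continuity. For the second, take a ladder. In Theorem 2, first restrict each commodity to the union of its ladder paths. Give capacity 1 to the rungs, $k$ to the other arcs of the ladder, and 0 to the remaining arcs. Sending $1/2$ along each $P_j$ gives a flow of value $k/2$. Set $x_a$ equal to $1/2$, $0$ and $1$ on the three classes of arcs, respectively. This is feasible in Eq. (1) and has the same value. So the maximum flow is $k/2$, whereas every MDS has integer capacity. ∎

If arc $a$ lies on $\alpha_a$ of the ladder's paths, rounding gives the valid inequality $\sum_a\lceil\alpha_a/2\rceil x_a\ge(k+1)/2$. The point just constructed violates it. Thus Theorem 1 says that, for two commodities, the path formulation is exact as soon as it implies these ladder inequalities.

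Sections 3 and 4 prove that (c) implies (a). Section 5 proves that (a) implies (b).

## 3. MINIMAL NETWORKS WITH FRACTIONAL EXTREME POINTS

A *clutter* on a set $E$ is a family of subsets, called *members*, none of which contains another. A *cover* is a set meeting every member. The clutter is *ideal* if its covering polyhedron, defined as in Eq. (1), is integral. *Deleting* an element discards the members containing it. *Contracting* it removes it from all members and keeps the minimal resulting sets. A clutter is *minimally nonideal* if it is not ideal but every deletion or contraction of an element makes it ideal.

We use the following theorem of Lehman (1990), supplemented by Bridges and Ryser (1969); see Cornuéjols (2001, Chapter 4). Here $\chi^S$ is the incidence vector of $S$.

**Lehman's Theorem.** *A minimally nonideal clutter on $n$ elements has one of two forms.*

*(I) For some $p\ge3$, its elements are $0,1,\dots,p$ and its members are $\{1,\dots,p\}$ and $\{0,j\}$, $j=1,\dots,p$.*

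*(II) There are integers $r,\tau\ge2$ and $d\ge1$ with $r\tau=n+d$ for which the following holds. The minimum size of a member is $r$, and exactly $n$ members have this size. They form the* core. *Each core member $P$ has a* mate *$B(P)$, which is a cover of size $\tau$. Each element belongs to $r$ core members and to $\tau$ mates. For core members $P\ne Q$ and every element $e$,*

$$|P\cap B(P)|=1+d,\qquad |Q\cap B(P)|=1, \tag{2}$$

$$\sum_{P\ni e}\chi^{B(P)}=\mathbf 1+d\chi^{\{e\}}, \tag{3}$$

*where the sum runs over core members.*

In case (I) we call all members core members, and put $x^*_0=(p-1)/p$ and $x_j^*=1/p$ for $j\ge 1$. In case (II) we put $x^*_e=1/r$ for every element. In both cases the core members are linearly independent. They have $x^*$-length 1, and all other members are longer.

Suppose now that (a) fails. For Theorem 1, pass to a minimal subgraph whose polyhedron $X$ is not integral. For Theorem 2, pass to a minimal such restriction. A *smaller network* will mean a proper subgraph or a proper restriction, respectively. Every smaller network has an integral polyhedron.

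Choose a minimal $E\subseteq A$ for which the face $\{x\in X:x_a=0\text{ for }a\notin E\}$ is not integral. We call the arcs of $E$ *elements*, and call $P\cap E$ the *trace* of a path or walk $P$. The minimal traces of paths in $\Omega$ form a clutter whose polyhedron is this face. Contracting an element makes it ideal, by the choice of $E$. Deleting one does too, by the choice of the network. So Lehman's theorem applies. Extend $x^*$ by zero outside $E$, and regard it as a length function.

Suppose first that case (II) holds with $r=2$. The core is then a 2-regular graph with nonsingular incidence matrix, so it contains an odd cycle. Choose paths whose traces are the edges of this cycle. Their union contains no other elements, and every path of $\Omega$ has at least two elements. They therefore form the ladder excluded by (c). **It remains to rule out case (I), and case (II) with $r\ge3$.**

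Assign each core member to one commodity that has a path with this trace. In a subgraph, a *fork* is a node with at least two outgoing arcs, and a *join* is a node with at least two incoming arcs. Every node is considered reachable from itself.

**Lemma 2.** *Let $H_i$ be the union of the $(s_i,t_i)$-walks of length 1 available to commodity $i$.*

*(i) No node $v$ of $H_i$ has both two $(s_i,v)$-walks and two $(v,t_i)$-walks in $H_i$ with different traces.*

*(ii) For each core member assigned to commodity $i$, we can choose a path with that trace so that the union $D_i$ of these paths has the following properties. It is acyclic, its only $(s_i,t_i)$-paths are the chosen ones, and no fork of $D_i$ is reachable in $D_i$ from a join.*

**Proof.** The walks defining $H_i$ are shortest walks, so every $(s_i,t_i)$-walk in $H_i$ has length 1. Such a walk repeats no element, and its trace is a core member. Two different beginnings and two different endings at $v$ would give a linear dependence among core members. This proves (i).

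Part (ii) is trivial if at most one member is assigned to commodity $i$. Otherwise, let $V^+$ consist of the nodes $v$ of $H_i$ for which all $(s_i,v)$-walks in $H_i$ have the same trace. Let $V^-$ consist of its other nodes. Then $s_i\in V^+$, $t_i\in V^-$, and no arc of $H_i$ leads from $V^-$ to $V^+$. By (i), for $v\in V^-$ all $(v,t_i)$-walks in $H_i$ have the same trace.

Within $H_i$, take a spanning out-tree of $V^+$ rooted at $s_i$ and a spanning in-tree of $V^-$ rooted at $t_i$. A path realizing a member has exactly one arc from $V^+$ to $V^-$. Keep this arc and reroute the rest along the two trees. The trace is unchanged, and the resulting paths have the stated properties. ∎

We call the chosen paths *core paths*, and identify each with its trace when speaking of mates. Every directed path in $D_i$ lies in a core path of commodity $i$.

An arc of $D_i$ is *early* if a fork is reachable from its head, *late* if its tail is reachable from a join, and *private* otherwise. A private arc lies on exactly one core path of commodity $i$, and the other arcs lie on at least two. Core paths of commodity $i$ through an early arc or a fork agree up to that point. Those through a late arc or a join agree from there on.

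Each core path consists of early arcs, then a nonempty run of private arcs, then late arcs. We call the private run its *segment*. If $D_i$ has at least two core paths, every segment starts at a fork, ends at a join, and has neither in its interior.

**Lemma 3.** *In case (I), no smaller network contains the core path with trace $\{1,\dots,p\}$ together with two other core paths. In case (II), suppose some smaller network contains all core paths outside a set $U$. Then $|U|\ge r-1$, and if equality holds, the mates of the paths in $U$ are pairwise disjoint.*

**Proof.** The point $x^*$ is feasible for the smaller network, so it dominates a convex combination of MDSs of that network. These MDSs lie in $E$, and each meets every surviving core path exactly once. One of them, $C$, has $|C|\le\sum_e x^*_e$.

In case (I) this gives $|C|<2$, but the three paths have no common element.

In case (II) it gives $|C|\le n/r<\tau$. Sum Eq. (3) over $e\in C$ and subtract $\sum_P\chi^{B(P)}=\tau\mathbf 1$ to obtain

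$$d\chi^C=(\tau-|C|)\mathbf 1+\sum_{P\in U}(|P\cap C|-1)\chi^{B(P)}. \tag{4}$$

Suppose $|U|\le r-1$. The mates of the paths in $U$ then miss at least $n-(r-1)\tau=\tau-d$ elements, and $\tau-d>0$ by Eq. (2). Evaluating Eq. (4) at a missed element shows that it belongs to $C$ and that $|C|=\tau-d$. Hence exactly $\tau-d$ elements are missed. This forces $|U|=r-1$ and disjoint mates. ∎

**Proof that (c) implies (a) in Theorem 2.** Close a private arc of one core path to that path's commodity. The resulting smaller network contains all other core paths. In case (I), doing this for the path with trace $\{0,p\}$ contradicts Lemma 3. In case (II), Lemma 3 gives $r\le2$. ∎

## 4. TWO-COMMODITY NETWORKS

We now turn to Theorem 1, where an arc can be removed only for both commodities at once. Call an arc *shared* if it lies in both $D_1$ and $D_2$. A *final fork* of $D_i$ is a fork from which no other fork of $D_i$ is reachable. Its outgoing arcs in $D_i$ are private. *Initial joins* are defined by reversing directions.

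We use two symmetries throughout: exchanging the commodities, and reversing all arcs.

**Lemma 4.** *Case (I) does not occur.*

**Proof.** Let $R$ and $P_j$ be the core paths with traces $\{1,\dots,p\}$ and $\{0,j\}$. We may assume that $R$ belongs to commodity 2. By Lemma 3, every arc outside $R$ lies on all but at most one of the $P_j$.

At most one $P_j$ belongs to commodity 2. Indeed, core paths are shortest paths, so the distance from $s_2$ to arc $0$ determines whether such a $P_j$ visits $0$ before or after $j$. In the first case $j$ must be the last element of $R$, and in the second case the first. Hence commodity 1 has at least two core paths.

If it has three or more, every private arc of $D_1$ lies on $R$. This is impossible for two arcs leaving a final fork.

If it has exactly two, say $P$ and $P'$, their segments have the same ends. Each arc of these segments lies on $R$ or on the third $P_j$, so both segments lie in $D_2$. Extending them identically in $D_2$ gives core paths $Q,Q'$ with $\chi^P-\chi^{P'}=\chi^Q-\chi^{Q'}$. This contradicts independence. ∎

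From now on case (II) holds with $r\ge3$. For a node $v$ of $D_i$, its *level* $\pi_i(v)$ is the number of elements on any $(s_i,v)$-path in $D_i$. We record three facts.

**(A)** An arc of $D_i$ lying on at most $r-2$ core paths of commodity $i$ is shared. This is Lemma 3, applied to the removal of that arc. In particular, every segment is a directed path in both $D_1$ and $D_2$.

**(B)** A final fork of either commodity is a fork of the other, and an initial join of either is a join of the other. This follows from (A). Since $n\ge3$, it also follows that each commodity has at least two core paths.

**(C)** Two elements lie on at most $r-1$ common core paths, since the core matrix has distinct columns. A fork $v$ of $D_i$ therefore lies on at most $r$ core paths of commodity $i$ if $\pi_i(v)\ge1$, and on at most $r-1$ if $\pi_i(v)\ge2$.

**Lemma 5.** *The case $r\ge4$ does not occur.*

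**Proof.** Let $u$ be a final fork of $D_1$, and let $z$ be an arc of $D_1$ leaving $u$. By Lemma 3, $z$ lies on at least $r-2\ge2$ core paths of commodity 2. It leaves a fork of $D_2$, so it is early in $D_2$.

Follow $D_2$ from $z$ to a final fork of $D_2$. By (B) we arrive at a fork of $D_1$, which cannot be reached in $D_1$ from the private arc $z$. Thus some arc on the way is not shared. That arc, and hence $z$, lies on at least $r-1$ core paths of commodity 2. As there are at least two choices of $z$, at least $2(r-1)>r$ such paths pass through $u$. By (C),

$$\pi_2(u)=0\quad\text{for every final fork }u\text{ of }D_1. \tag{5}$$

Next, no segment contains two elements. Suppose a segment of commodity 1 does. Each of the two lies on exactly $r-1$ core paths of commodity 2. If both are early in $D_2$, or both are late, these sets of paths coincide, contrary to (C). Otherwise an arc between them is private in $D_2$. It then lies on only two core paths, contrary to Lemma 3.

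Since $r\ge4$, it follows that every core path has an early second element or a late second-last element in its own $D_i$.

Consider a core path of commodity 1 with an early second element, and let $w$ be the start of its segment. By (C), at most $r-1$ core paths of commodity 1 pass through the fork $w$. The arcs leading from $w$ to a final fork of $D_1$ therefore lie on at most $r-2$ of them, and are shared. Eq. (5) gives $\pi_2(w)=0$.

Using reversal as well, every segment of commodity 1 starts at $\pi_2=0$ or ends at $\pi_2=r$. It has at most one element, so it cannot contain the second element of a core path of commodity 2.

By symmetry, we may assume that some core path of commodity 2 has an early second element $e$. By (C), $e$ is shared. We have just shown that it is not private in $D_1$, so it lies on at most $r-2$ core paths of commodity 2. Thus $e$, and the arcs from $e$ to a final fork $u$ of $D_2$, are all shared. Hence $\pi_1(u)\ge1$, contradicting Eq. (5) with the commodities exchanged. ∎

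**Lemma 6.** *The case $r=3$ does not occur.*

**Proof.** Each element now lies on three core paths of one commodity, or on two of one commodity and one of the other. Forks have level at most 2 and joins have level at least 1, since different core paths have different traces.

*Step 1: Segments.* Call two core paths of different commodities *twins* if some arc is private to both. Twins have disjoint mates, by Lemma 3. Each segment lies in a core path of the other commodity, so a path has at most one twin.

If a path has no twin, its segment is entirely early or entirely late *for the other commodity*. We then call the segment early or late. By (B), an early segment does not end at an initial join of its own commodity, and a late segment does not start at a final fork of its own commodity.

Suppose a segment of commodity 1 contains an element $e$. Two core paths of commodity 2 contain $e$, and by symmetry we may assume $e$ is early in $D_2$. These two paths separate at a final fork of $D_2$, which is also a fork of $D_1$. No node of the segment after $e$ is a fork of $D_1$, so the whole segment is early. A second element on it would lie on the same three core paths as $e$, contrary to (C).

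Thus a segment has at most one element, and the segments of twins have none. In particular, both levels are constant along the segments of twins, and each level equals 1 or 2.

*Step 2: Couples.* Suppose the second element of a core path $P$ is not private for its commodity. By (C), it lies on exactly one other core path $P'$ of that commodity. Call $P,P'$ a *couple*. They also share their first element or their last. In the first case they separate at a final fork of level 2, and in the second they meet at an initial join of level 1. Conversely, every such fork or join gives a couple.

The common second element is private to one core path of the other commodity, which we call the couple's *supplier*. By Step 1, a supplier has no twin, and different couples have different suppliers.

Let $g\in P$ and $h\in P'$ be the elements that the two paths do not share. Call them *free*. Eq. (2) shows that $g\in B(P)$ and $h\in B(P')$, and that every other mate contains both of $g,h$ or neither. Applying Eq. (3) to each of the two common elements gives $B(P)\cap B(P')=\emptyset$.

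*Step 3: A count.* Let $\kappa$ be the total number of final forks and initial joins, counted separately in $D_1$ and $D_2$. Let $\sigma$ be the number of suppliers.

Every element is early or late for exactly one commodity, and for $\sigma$ elements it is second on the paths of that commodity. Each remaining element is first and early, or last and late. Distinct early first elements lead to distinct final forks, and the reverse statement holds for late last elements. Hence

$$n-\sigma\le\kappa. \tag{6}$$

Give one token to each core path that has no twin and is not a supplier. Give two tokens, a front and a rear one, to each pair of twins. There are $n-\sigma$ tokens. If the segment of a non-supplier starts at a final fork of its own commodity, place there its token or the front token of its pair. Do the same at initial joins, using rear tokens for twins.

No token is placed at two nodes. For paths without twins this follows from Step 1. The segments of two twins start on a common path leading to an arc private to both. If the starts differ, the later one is interior to the other segment, so by (B) it is not a final fork. The same argument applies to their ends.

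Call a final fork *double* if it is a final fork of both commodities, and *single* otherwise. Use the same words for initial joins. At a double final fork all outgoing arcs of $D_1\cup D_2$ are private in both commodities, so it receives at least two tokens.

Let $u$ be a single final fork, say of $D_1$. If none of the segments of commodity 1 starting at $u$ belongs to a supplier, $u$ receives at least two tokens. Otherwise a supplier's early segment starts at $u$, and $\pi_2(u)=1$. By (C), at most three core paths of commodity 2 pass through $u$, and two of them follow that segment. So exactly one other arc of $D_1$ leaves $u$, and it is private in both commodities. In this case $u$ receives one token.

The same holds for initial joins, so at least $\kappa$ tokens are placed. Comparing with Eq. (6), equality holds throughout. Therefore:

1. Every token is placed.
2. A double final fork has exactly two outgoing arcs in $D_1\cup D_2$.
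3. At a single final fork, exactly two segments of its commodity start. One belongs to a supplier. The other belongs to a twin, and its first arc is private in both commodities. The level of the fork in the other commodity is 1.

The reversed statements hold for initial joins, with level 2 in property 3.

*Step 4: There are no double final forks or initial joins.* Let $u$ be a double final fork. Let $P,Q$ and $P',Q'$ be the two pairs of twins starting there, with $P,P'$ of commodity 1.

Suppose $\pi_2(u)=1$. The second elements of $Q$ and $Q'$ are then late in $D_2$, so each of these paths belongs to a couple. Their common first element $e$ is the free element of both, so $e\in B(Q)\cap B(Q')$. By Lemma 3, no arc lies on $Q$ and $Q'$ alone. Hence every arc whose core paths of commodity 2 are exactly $Q,Q'$ is shared.

If $e$ were such an arc, the whole path from $e$ to $u$ would be shared. Then $e$ would be early for both commodities and lie on four core paths, which is impossible. So a third core path $R$ of commodity 2 contains $e$, and leaves $Q,Q'$ at a fork $w$ strictly before $u$.

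The path from $w$ to $u$ is shared, and so is the first arc of the segment of $R$. Thus $w$ is also a fork of $D_1$, with $\pi_1(w)=\pi_1(u)\ge1$. At most three core paths of commodity 1 pass through $w$, and two of them are $P$ and $P'$. Hence $R$ has a twin, and the segments of both start at $w$. But $w$ is a final fork of neither commodity, so their front token is not placed. This contradicts property 1.

By symmetry, double final forks have $(\pi_1,\pi_2)=(2,2)$, and double initial joins have $(\pi_1,\pi_2)=(1,1)$. Thus $P,P'$ and $Q,Q'$ are couples, and

$$\big(B(P)\cup B(Q')\big)\cap\big(B(P')\cup B(Q)\big)=\emptyset. \tag{7}$$

Let $g\in B(P)$ and $g'\in B(Q)$ be the last, and free, elements of $P$ and $Q$. The free element of $P'$ lies in $B(P')$, and so not in $B(Q')$. By Step 2, $g\notin B(Q')$. Similarly, $g'\notin B(P')$.

The rear token of $P,Q$ is placed at an initial join $v$ with levels $(2,2)$. This join must be single, say of $D_1$. By property 3, both $P$ and $Q$ pass through $v$, and the segment of a supplier $M$ ends there. Let $f$ be the element on this segment, and let $T$ be a path of the couple supplied by $M$. After $v$, the path $M$ agrees with $P$ and $T$ agrees with $Q$. Their traces therefore have the form

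$$M=\{m,f,g\},\qquad T=\{t,f,g'\}.$$

Neither is one of $P,P',Q,Q'$, since $M$ is a supplier and the second element of $T$ is late in $D_2$. So each meets each of the four mates exactly once.

From $g\in B(P)$ and $g'\in B(Q)$ we get $f\notin B(P)\cup B(Q)$. Eq. (7) then forces $m\in B(Q)$ and $t\in B(P)$. Now $B(Q')$ contains neither $m$ nor $g$, so it contains $f$. Likewise $B(P')$ contains neither $t$ nor $g'$, so it contains $f$. This contradicts Eq. (7).

*Step 5: The remaining configuration.* Every final fork now satisfies property 3, so its level in the other commodity is 1. Its level in its own commodity is 2. Otherwise that level would be 1, and the twin starting there would belong to a couple meeting at an initial join. This join would have level 1 in the other commodity, whereas property 3 requires level 2. By reversal, every initial join has level 1 in its own commodity and level 2 in the other.

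Thus couples correspond bijectively to final forks and initial joins. Exactly one supplier's segment of the same commodity starts or ends at each of these, and no supplier is counted twice. There are as many suppliers as couples. Hence every supplier's segment starts at a final fork or ends at an initial join of its commodity.

Take an initial join of $D_1$. It has levels $(1,2)$, and the supplier's late segment ending there starts at a fork $u$ of $D_1$ with levels $(0,1)$. Because the segment is late, $u$ is reachable in $D_2$ from a join.

Follow $D_1$ from $u$ to a final fork, and consider the supplier of the couple separating there. Its segment is early, so it starts at a final fork $u'$ of $D_2$, with levels $(1,2)$. The node $u'$ lies on the paths of the couple, and it comes after $u$ since $\pi_1(u')>\pi_1(u)$.

There is therefore a path from $u$ to $u'$ with exactly one element. In $D_2$ there are two $(s_2,u)$-paths with different one-element traces, and two $(u',t_2)$-paths with different one-element traces. Concatenating gives $(s_2,t_2)$-walks of length 1 that contradict Lemma 2(i). ∎

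Lemmas 4, 5 and 6 prove that (c) implies (a) in Theorem 1.

## 5. INTEGER FLOWS

Under (a), the maximum flow value is an integer whenever the capacities are. Hence a change that keeps the capacities integer and costs less than one unit of flow costs nothing. This observation is familiar from the theory of balanced matrices. For two commodities we combine it with an exchange of flow between the commodities, in the spirit of Hu (1963).

**Algorithm 1.**

*Step* 1. Find an optimal extreme point of Eq. (1), and let $\nu$ be its value.

*Step* 2. For each arc in turn, lower its capacity to the smallest integer for which the maximum flow is still $\nu$.

*Step* 3. Find a maximum flow for the new capacities, with arc flows $f_1$ and $f_2$. Let $F$ be the set of arcs on which $f_1$ is not an integer.

*Step* 4. If $F$ contains no cycle, ignoring directions, stop. Otherwise let $\gamma$ be the signed incidence vector of such a cycle. Replace $(f_1,f_2)$ by $(f_1+\varepsilon\gamma,\,f_2-\varepsilon\gamma)$, where $\varepsilon>0$ is the smallest value that removes an arc from $F$. Repeat Step 4.

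**Lemma 7.** *Suppose a two-commodity network satisfies (a) of Theorem 1. For integer capacities, Algorithm 1 finds a minimum MDS and an integer flow of the same value in polynomial time.*

**Proof.** Step 1 gives an MDS because $X$ is integral. It takes polynomial time by Grötschel et al. (1981), with shortest paths used for separation. Step 2 uses binary search and linear programming.

After Step 2, every maximum flow saturates every arc. Otherwise, lowering the capacity of an unsaturated arc by one would lose less than one unit, and hence nothing. So $f_1+f_2$ is integer, and both flows are positive and fractional on $F$. Step 4 therefore preserves feasibility and value, and is repeated at most $|A|$ times.

Suppose that it stops with a nonempty forest $F$. By flow conservation, each leaf of $F$ is a terminal of both commodities. The two pairs are distinct, so $(s_2,t_2)=(t_1,s_1)$, and $F$ contains an undirected path from $s_1$ to $t_1$. A small exchange along this path increases the values of both commodities, which is impossible. Hence $F$ is empty. ∎

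**Lemma 8.** *In Theorem 2, (a) implies (b).*

**Proof.** We use induction on $\sum_i|A_i|+\sum_ac_a$, over all restrictions and integer capacities. Take a maximum flow, of positive value $\nu$, that is a sum of path flows. Let $f_i(a)$ be the flow of commodity $i$ on arc $a$.

If $0<f_i(a)<1$ for some $i$ and $a$, remove $a$ from $A_i$. This loses less than one unit, and hence nothing, so induction applies.

Otherwise take a flow-carrying path $P$, of commodity $i$ say. Then $f_i\ge1$ on every arc of $P$, so the capacities $c-\chi^P$ admit a flow of value $\nu-1$. By induction they admit an integer flow of at least this value. Adding one unit on $P$ completes the proof. ∎

This proves Theorems 1 and 2.

## 6. CONCLUSIONS

For directed two-commodity networks, three properties coincide: the max-flow min-cut equality for all capacities, its integer version, and the absence of a tight odd Möbius ladder. Although the extreme points of the relaxation can be complicated, a network that fails for some capacities also fails for capacities with a half-integer optimum. For any number of commodities, the same kind of obstruction is the only one when arcs may be closed to individual commodities.

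We have not settled the case of three or more commodities in which all of them must have access to the same arcs. There Theorem 2 gives a sufficient condition and the construction of Lemma 1 gives a necessary one, but fact (B) of Section 4 is no longer available. We also leave open the complexity of deciding whether a given network contains a tight odd ladder.
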